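\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Solving the Russian Cards Problem on Almost All Deals: the Deterministic Threshold Has Order $k^{2}/\ln k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Russian cards problem RCP($k;l$), two players with $k$ cards each must learn each other's hands by public announcements, while an adversary holding the other $l$ cards must not learn the owner of any of their cards. Cyriac and Murali Krishnan ruled out two announcements for $l\geq 2k^{2}/\ln k$. We show that $k^{2}/\ln k$ is the true order of the threshold for a different question: when can a deterministic protocol succeed on almost all deals? For fixed $\varepsilon>0$ and $k\to\infty$, three announcements succeed on almost all deals if $l\leq(1-\varepsilon)k^{2}/(2\log_{2}k)$, whereas two succeed on at most half once $l\geq k$. Every deterministic protocol, of any length, fails on almost all deals if $l\geq(1+\varepsilon)k^{2}/\ln k$. With $k^{o(1)}$ announcements it fails already at half that value, so among such protocols three announcements are asymptotically optimal up to a factor $1/\ln 2$.
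\vspace{0.5cm}

\textbf{Key words:} Russian cards problem, Deterministic protocols, Random deals, Communication complexity, Threshold.
\end{abstract}

\section{Introduction}

In the Russian cards problem (RCP), Anne and Bill have to tell each other their hands in public. Cath, who holds the rest of the pack and has unlimited computing power, must remain unsure of the owner of each of their cards. Cyriac and Murali Krishnan \cite{ck} studied the version RCP($k;l$) in which the three players hold $k$, $k$ and $l$ cards. They derived from a counting inequality that two deterministic announcements cannot solve it when $l\geq 2k^{2}/\ln k$.

As a statement about two announcements this is far from tight, since these already fail for $l\geq k-1$ \cite{albert}. One may ask whether the quantity $k^{2}/\ln k$ means anything for the game. We show that, up to a constant factor, it is the largest number of cards Cath may hold if a deterministic protocol is to succeed on \emph{almost all deals}.

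Let $f_{r}(k;l)$ be the largest fraction of deals solved by a deterministic protocol with $r$ announcements, and let $f_{\infty}=\sup_{r}f_{r}$. For fixed $0<\varepsilon<1$ and $k\to\infty$ we prove the following.
\begin{itemize}
\item $f_{2}\to1$ if $l\leq k-3\log_{2}k$, and $f_{2}\leq k/(k+l)$ if $l\geq k$ (Theorem~\ref{thm:two}).
\item $f_{\infty}\to0$ if $l\geq(1+\varepsilon)k^{2}/\ln k$ (Theorem~\ref{thm:any}).
\item $f_{3}\to1$ if $l\leq(1-\varepsilon)k^{2}/(2\log_{2}k)$ (Theorem~\ref{thm:three}).
\item $f_{r}\to0$ if $l\geq(1+\varepsilon)k^{2}/(2\ln k)$ and $r=k^{o(1)}$ (Theorem~\ref{thm:short}).
\end{itemize}
Thus the third announcement raises the threshold from linear to nearly quadratic. All further announcements together gain asymptotically at most a factor $2/\ln2<2.89$, and $k^{o(1)}$ of them at most a factor $1/\ln2<1.45$. The protocols are obtained by the probabilistic method, and they guarantee nothing on the exceptional deals.

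The next two sections recall earlier work and set up the model. The four theorems are then proved in the order above.

\section{Russian Cards Problem (RCP)}

The original puzzle is RCP($3;1$), analyzed in \cite{dit}. A solution is usually required to work on every deal. In that sense RCP($k;1$) is solved by two announcements for all $k\geq3$ \cite{additive}, while RCP($4;2$) needs three and is solved by three \cite{three}. The four announcement colouring protocol \cite{colouring} lets Cath hold a number of cards quadratic in the size of Anne's hand, but it gives Bill a far larger hand than either. Deterministic protocols with two announcements are studied as graph colourings in \cite{rajsbaum}. The security notion in these works, and here, is called weak $1$-security in \cite{swanson}. We know of no published protocol for equal hands with $l\geq k$, and of no earlier study of the fraction of deals that can be solved.

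A related task is to extract a secret key from a random deal, with no obligation to protect the cards themselves \cite{fpr,fw93,fw96}. We borrow two ideas from that literature. A pair of cards of which Anne and Bill hold one each carries a secret bit. Also, impossibility can be proved by comparing disjoint pairs of hands with arbitrary pairs \cite{fpr,fw96}. For one secret bit that comparison takes effect at $l$ of order $k^{2}$. The logarithm in our bounds comes from the need to protect every card.

\section{Problem Modeling}

Let $U$ be the pack and $n=|U|=2k+l$. A \emph{hand} is a $k$-subset of $U$. A \emph{deal} is an ordered pair $(A,B)$ of disjoint hands, held by Anne and Bill. Cath holds $C=U\setminus(A\cup B)$. Put
\[
N=\binom{n}{k},\qquad \rho=\binom{k+l}{k}\Big/N,
\]
so that there are $\rho N^{2}$ deals. As in \cite{ck}, $1/\rho=\prod_{i=1}^{k}\bigl(1+\frac{k}{l+i}\bigr)$. Each factor lies between $(1-k/n)^{-1}$ and $1+k/l$. Hence, for $l\geq1$,
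\begin{equation}\label{eq:rho}
e^{k^{2}/n}\leq 1/\rho\leq e^{k^{2}/l}.
\end{equation}

In a \emph{protocol with $r$ announcements}, Anne and Bill speak alternately, Anne first. Each announcement is a publicly known function of the speaker's hand and the earlier announcements, and may have any length. So all protocols in this paper are deterministic, as in \cite{ck}. Other speaking orders give nothing new, since the roles are symmetric, consecutive announcements by one player can be merged, and short runs can be padded.

We extend the functions arbitrarily to all arguments. Then every pair of hands $(A,B)$, disjoint or not, has a \emph{transcript} $\tr(A,B)$. Given a sequence $v$ of announcements, let $X_{v}$ be the set of hands with which Anne would make each of her announcements in $v$ after hearing the preceding ones. Define $Y_{v}$ likewise for Bill. The pairs whose transcript begins with $v$ are exactly those in $X_{v}\times Y_{v}$. This is the rectangle property of communication protocols \cite{kn}. The rectangles for the sequences $v$ of any one length partition the $N^{2}$ pairs of hands.

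In the Kripke model of \cite{ck} the states are the deals. After the announcements, a player cannot distinguish two deals exactly when they give that player the same cards and have the same transcript. Accordingly, an \emph{alternative} to a deal $(A,B)$ is a deal $(A',B')$ with the same transcript and with $A'\cup B'=A\cup B$. It \emph{moves} the cards whose owner it changes. The protocol \emph{solves} the deal $(A,B)$ if
\begin{itemize}
\item[(I)] no other deal with the same transcript gives $A$ to Anne or $B$ to Bill, and
\item[(S)] every card of $A\cup B$ is moved by some alternative.
\end{itemize}
The quantity $f_{r}(k;l)$ is the maximum fraction of solved deals over all protocols with $r$ announcements.

\begin{lemma}\label{lem:mono}
$f_{r}(k;l)\geq f_{r}(k;l+1)$.
\end{lemma}

\begin{proof}
Take an optimal protocol for RCP($k;l+1$). Choose a uniform deal and a uniform card $z$ among Cath's cards. Given $z$, the deal is uniform among the deals from $U\setminus\{z\}$. So for some $z$ at least a fraction $f_{r}(k;l+1)$ of these deals is solved. Use the same functions on the pack $U\setminus\{z\}$. Condition (I) survives because deals are only removed. Condition (S) survives because alternatives leave Cath's cards unchanged.
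\end{proof}

\begin{lemma}\label{lem:inj}
Fix a protocol and a hand $A$. For each solved deal $(A,B)$ choose any alternative $(A',B')$. Then $\tr(A,B')=\tr(A,B)$, and the map $B\mapsto B'$ is injective. The same holds with the players exchanged.
\end{lemma}

\begin{proof}
Let $v=\tr(A,B)=\tr(A',B')$. Then $A\in X_{v}$ and $B'\in Y_{v}$, so $\tr(A,B')=v$. Thus $A$ and $B'$ determine $v$. By (I), $A$ and $v$ determine $B$.
\end{proof}

\section{Two Announcements}

Allowing a few failures does not take two announcements beyond $l=k$. We use the Erd\H{o}s--Ko--Rado theorem \cite{ekr}: if $m\geq2k$, a family of pairwise intersecting $k$-subsets of an $m$-set has at most $\frac{k}{m}\binom{m}{k}$ members. The positive part below is the usual random binning argument.

\begin{theorem}\label{thm:two}
If $l\geq k$ then $f_{2}(k;l)\leq k/(k+l)$. If $l\leq k-3\log_{2}k$ then $f_{2}(k;l)\geq1-O(1/k)$.
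\end{theorem}

\begin{proof}
Suppose that $(A,B_{1})$ and $(A,B_{2})$ are solved and $B_{1}\cap B_{2}=\emptyset$. By (S), some hand $A'\neq A$ inside $A\cup B_{1}$ makes the same first announcement as $A$. Then $(A',B_{2})$ is a deal with the same transcript as $(A,B_{2})$, contrary to (I). So for each $A$ the hands $B$ with $(A,B)$ solved form an intersecting family in a set of $k+l$ cards. This gives the first claim.

For the second, let $M=\lceil\binom{2k}{k}/k\rceil$ and give every hand an independent uniform tag in $\{1,\dots,M\}$. Anne announces her tag. If just one hand disjoint from Bill's has this tag, he announces $C$. Otherwise he passes. Note that
\[
\binom{k+l}{k}\Big/\binom{2k}{k}=\prod_{j=l+1}^{k}\frac{j}{k+j}\leq2^{l-k}\leq k^{-3}.
\]

Fix a deal $(A,B)$ and let $S=A\cup B$. Consider the pairs of distinct hands $A'\subseteq S$ and $A''\subseteq A'\cup C$ that both have the tag of $A$. Here $A''$ meets $C$, so $A''\neq A$. The expected number of such pairs is at most $(1+k)k^{-2}$. If there is none, then Bill announces $C$ on every deal $(A',S\setminus A')$ in which $A'$ has the tag of $A$. So (I) holds and all these deals are alternatives.

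For each $z\in S$, half of the $\binom{2k}{k}$ divisions of $S$ change the owner of $z$. The probability that none of them gives Anne the tag of $A$ is at most $e^{-k/4}$. Hence every deal is solved with probability $1-O(1/k)$, and some choice of tags solves that fraction of the deals.
\end{proof}

\section{Lower Bound for Any Number of Announcements}

The proof of Lemma 3 in \cite{ck} establishes the inequality
\begin{equation}\label{eq:ck}
\frac{2k+l}{k}\binom{k+l}{k}>\binom{2k+l}{k}
\end{equation}
for $k\geq2$ and $l\geq2k^{2}/\ln k$. It turns out that this inequality is an obstruction to protocols of every length.

\begin{theorem}\label{thm:any}
For all $k,l\geq1$,
\[
f_{\infty}(k;l)\leq\frac{k}{n\rho}\leq\frac{k}{l}\,e^{k^{2}/l}.
\]
In particular, no deterministic protocol solves all deals when \eqref{eq:ck} holds. For fixed $\varepsilon>0$ and $l\geq(1+\varepsilon)k^{2}/\ln k$, we have $f_{\infty}(k;l)\to0$ as $k\to\infty$.
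\end{theorem}

\begin{proof}
Fix $A$ and a card $x\in A$. For each solved deal $(A,B)$ choose an alternative $(A',B')$ with $x\in B'$. There are $kN/n$ hands containing $x$. By Lemma~\ref{lem:inj}, at most $kN/n$ of the $\rho N$ deals $(A,B)$ are solved. This is the first inequality, and the second follows from \eqref{eq:rho}.

Inequality \eqref{eq:ck} says exactly that $k/(n\rho)<1$. For $l\geq(1+\varepsilon)k^{2}/\ln k$ the bound is at most $k^{-\varepsilon/(1+\varepsilon)}\ln k$.
\end{proof}

\section{A Three Announcement Protocol}

The idea is as follows. Anne names $k$ pairs of cards, most of which contain one card of hers. Bill holds the other card in about $k^{2}/n$ of the pairs. Cath cannot tell how these pairs are divided, which leaves her about $2^{k^{2}/n}$ possibilities. To protect the remaining cards, the hands are described slightly inaccurately. We arrange that each possibility has a chance of roughly $1/n$ of yielding an alternative that moves a given card. So it will be enough that $2^{k^{2}/n}$ is somewhat larger than $n$.

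Throughout this section $0<\varepsilon<1$ is fixed, $k$ is large, and $l=\lfloor(1-\varepsilon)k^{2}/(2\log_{2}k)\rfloor$. Put $\lambda=k^{2}/n$. Then $\lambda\sim2\log_{2}k/(1-\varepsilon)$, and so
\begin{equation}\label{eq:n}
n\leq k^{2}=2^{(1-\varepsilon+o(1))\lambda}.
\end{equation}
The other parameters are
\begin{gather*}
\eta=\varepsilon/8,\qquad w=\lfloor\eta k\rfloor,\qquad R=\lceil\lambda^{3}\rceil,\\
M=\lceil2^{4\eta\lambda}\rceil,\qquad\gamma=2^{-\eta\lambda}.
\end{gather*}
An event is \emph{likely} if its probability is at least $1-k^{-c}$ for large $k$, where $c>0$ depends only on $\varepsilon$.

\paragraph*{Frames}
A \emph{frame} is a set of $k$ disjoint pairs of cards. A hand \emph{fits} the frame if it has exactly one card in each of $k-w$ pairs and no card in the other $w$ pairs. By symmetry, every hand fits a uniformly random frame with the same probability $\pi>0$.

The following terms refer to a given frame. Cards in its pairs are \emph{inner} and all others are \emph{outer}. The \emph{outline} of a hand consists of its set of outer cards and the set of pairs that it meets. A hand is \emph{plain} if it has at most one card in each pair and has between $1$ and $2\lambda$ inner cards. A \emph{neighbour} of a plain hand $B$ is obtained by making two replacements: one outer card of $B$ by an outer card not in $B$, and one inner card of $B$ by a card from a pair that $B$ does not meet.

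A neighbour is again plain, with the same number $j$ of inner cards, and the relation is symmetric. The number of neighbours depends only on $j$ and equals
\begin{equation}\label{eq:deg}
2j(k-j)^{2}(n-3k+j)\leq4\lambda k^{2}n.
\end{equation}

\paragraph*{Public tables}
First choose a catalogue $F_{1},\dots,F_{m}$ of $m=\lceil R/\pi\rceil$ independent uniform frames. Given the catalogue, make all the following choices independently.
\begin{itemize}
\item For each hand $A$, choose $i(A)$ uniformly among the indices $i$ such that $A$ fits $F_{i}$. If there is none, let $i(A)=0$.
\item For each index $i$ and hand $B$, choose a \emph{disguise} of $B$. If $B$ is plain for $F_{i}$, this is a uniform neighbour of $B$ with probability $\gamma$, and $B$ itself otherwise. A hand that is not plain is its own disguise.
\item For each index $i$ and hand $B$, choose a uniform \emph{tag} in $\{1,\dots,M\}$.
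\end{itemize}
The tables are fixed before the deal and are known to Cath. Each outcome defines a deterministic protocol.

\paragraph*{The protocol}
\begin{enumerate}
\item Anne announces $i=i(A)$. If $i=0$, both players pass from now on.
\item Using the frame and tables with index $i$, Bill announces the outline of the disguise of $B$, and the tag of $B$.
\item If exactly one hand disjoint from $A$ would have made Bill's announcement, Anne knows $B$ and announces $C$. Otherwise she passes.
\end{enumerate}
Whenever Anne announces $C$, condition (I) holds.

We now fix a deal $(A,B)$ and take probabilities over the tables. Write $i=i(A)$ and $F=F_{i}$. A pair of $F$ is \emph{shared} if it meets both $A$ and $B$. It is \emph{lone} if it meets $B$ but not $A$. Let there be $s$ shared pairs and $u$ lone pairs.

\begin{lemma}\label{lem:typical}
It is likely that all of the following hold.
\begin{enumerate}
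\item $i\neq0$, and every hand $A'$ with $|A'\setminus A|\leq3\lambda$ fits at most $3R$ entries of the catalogue.
\item $B$ is plain for $F$, $s\geq(1-2\eta)\lambda$, and $1\leq u\leq3\eta\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of entries that a given hand fits is binomial with mean between $R$ and $R+1$. It lies outside $[1,3R]$ with probability $e^{-\Omega(\lambda^{3})}$. There are at most $(3\lambda+1)(kn)^{3\lambda}=e^{O(\lambda^{2})}$ hands $A'$ to consider, so the first statement is likely.

Given $i\neq0$, the law of $F$ is invariant under permutations of $U\setminus A$. We may therefore treat $F$ as fixed and $B$ as a uniform $k$-subset of $U\setminus A$. The inner cards of $A$ have $k-w$ partners, and the pairs missing $A$ contain $2w$ cards. The numbers of cards of $B$ in these two sets are hypergeometric, with means $(1-\eta+o(1))\lambda$ and $(2\eta+o(1))\lambda$. Chernoff bounds hold for sampling without replacement \cite{hoeffding}, so both numbers are within $\eta\lambda/2$ of their means with probability $1-e^{-\Omega(\lambda)}$. Finally, $B$ contains a whole pair with probability at most $wk^{2}/(n-k)^{2}=O(\lambda^{2}/k)$. Since $\lambda=\Theta(\ln k)$, the second statement is likely.
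\end{proof}

From now on, condition on a catalogue and a value $i(A)$ for which the conclusions of Lemma~\ref{lem:typical} hold. The other table entries remain independent. Disguises and tags refer to the index $i$.

Let $O$ be the outline of $B$. An \emph{orientation} is a set $\sigma$ containing one card from each shared pair, and $\bar\sigma$ denotes the other $s$ cards of these pairs. Let $\sigma_{0}$ be the orientation contained in $B$. Call $\sigma$ \emph{even} if it differs from $\sigma_{0}$ in an even number of pairs. Let $\mathcal{H}_{\sigma}$ be the set of hands that avoid $\bar\sigma$ and that either have outline $O$ or are neighbours of a hand with outline $O$.

\begin{lemma}\label{lem:classes}
The sets $\mathcal{H}_{\sigma}$ have the following properties.
\begin{enumerate}
\item They are pairwise disjoint for even $\sigma$.
\item If $\bar\sigma\subseteq A'$, every hand disjoint from $A'$ with which Bill announces the outline $O$ belongs to $\mathcal{H}_{\sigma}$.
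\item For each tag $\tau$, the expected number of members of $\mathcal{H}_{\sigma}$ with which Bill announces $(O,\tau)$ is at most $\beta=2\lambda\,2^{-\eta\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A member of $\mathcal{H}_{\sigma}$ meets all the shared pairs except at most one, and it meets them in cards of $\sigma$. Distinct even orientations differ in at least two pairs. This gives the first property. The second holds because a hand is equal to its disguise or is a neighbour of it.

Let $P(H,H^{*})$ be the probability that $H^{*}$ is the disguise of $H$. Neighbours have equally many neighbours, so the stochastic matrix $P$ is symmetric and its columns sum to $1$. Suppose that $H\in\mathcal{H}_{\sigma}$, that $P(H,H^{*})>0$, and that $H^{*}$ has outline $O$. Then $H^{*}$ consists of the outer cards of $B$ and one card from each shared or lone pair, and it has at most one card in $\bar\sigma$. There are $(s+1)2^{u}$ such hands $H^{*}$. So the expectation is at most $(s+1)2^{u}/M\leq\beta$.
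\end{proof}

\begin{lemma}\label{lem:solved}
Under the above conditioning, it is likely that $(A,B)$ is solved.
\end{lemma}

\begin{proof}
With probability $1-\gamma$ the hand $B$ is its own disguise. Condition on this and on the tag $\tau$ of $B$. By Lemma~\ref{lem:classes}, with probability at least $1-\beta$ no other member of $\mathcal{H}_{\sigma_{0}}$ announces $(O,\tau)$. Then Anne announces $C$, so (I) holds and the transcript is
\[
v=(i,(O,\tau),C).
\]
It remains to find, for each card of $S=A\cup B$, a division of $S$ that has transcript $v$ and changes the owner of that card.

An \emph{exchange} is a choice of four cards:
\begin{itemize}
\item an inner card $x\in A$ whose pair is not shared;
\item a card $x'\in B$ in a lone pair;
\item an outer card $y\in A$;
\item an outer card $y'\in B$.
\end{itemize}
The numbers of choices are $k-w-s\geq k/2$, $u\geq1$, $w$, and $k-s-u\geq k/2$. Every card of $S$ outside the shared pairs is of one of these four kinds. Since $w\leq k/2$, each such card occurs in at least $wk/2$ exchanges.

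Given an even $\sigma\neq\sigma_{0}$ and an exchange, put
\begin{gather*}
B_{\sigma}=(B\setminus\sigma_{0})\cup\sigma,\\
B'=(B_{\sigma}\setminus\{x',y'\})\cup\{x,y\},\qquad A'=S\setminus B'.
\end{gather*}
The hand $B_{\sigma}$ has outline $O$, and $B'$ is a neighbour of it lying in $\mathcal{H}_{\sigma}$. The hand $A'$ meets the shared pairs in $\bar\sigma$. It fits $F$, since compared with $A$ it has left the pair of $x$ and entered the pair of $x'$. Also $|A'\setminus A|\leq s+2\leq3\lambda$.

Say that the exchange \emph{succeeds for $\sigma$} if
\begin{itemize}
\item[(a)] $i(A')=i$;
\item[(b)] $B'$ has disguise $B_{\sigma}$ and tag $\tau$;
\item[(c)] no other member of $\mathcal{H}_{\sigma}$ announces $(O,\tau)$.
\end{itemize}
In that case $\tr(A',B')=v$. Indeed, (a) and (b) give the first two announcements. By (c) and Lemma~\ref{lem:classes}, Anne holding $A'$ identifies $B'$ and announces $U\setminus S=C$.

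The three events concern different table entries and are independent. By Lemma~\ref{lem:typical}, inequality \eqref{eq:deg} and Lemma~\ref{lem:classes}, their probabilities are at least $1/(3R)$, $\gamma/(4\lambda k^{2}nM)$ and $1-\beta\geq1/2$. For a fixed $\sigma$, different exchanges give different hands $B'$, so by (b) and (c) at most one of them succeeds. Hence, among any $wk/2$ or more exchanges, one succeeds for $\sigma$ with probability at least
\[
p=\frac{w\gamma}{48R\lambda knM}\geq2^{-(1-\varepsilon+5\eta+o(1))\lambda},
\]
where we used \eqref{eq:n}.

The outcome for $\sigma$ depends only on Bill's table entries for $\mathcal{H}_{\sigma}$ and on Anne's entries for hands that meet the shared pairs exactly in $\bar\sigma$. These sets of entries are disjoint for different even $\sigma$. The outcomes are therefore independent.

Now fix $z\in S$. If $z$ lies in a shared pair, take the $2^{s-2}$ even orientations that differ from $\sigma_{0}$ in that pair, together with all exchanges. Otherwise take any $2^{s-2}$ even orientations other than $\sigma_{0}$, together with the exchanges in which $z$ occurs. In both cases every resulting division changes the owner of $z$. The probability that nothing succeeds is at most $\exp(-2^{s-2}p)$, and
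\[
2^{s-2}p\geq2^{(\varepsilon-7\eta-o(1))\lambda}=2^{(\eta-o(1))\lambda}\geq k^{\eta}.
\]
Altogether the deal is unsolved with probability at most $\gamma+\beta+2k\exp(-k^{\eta})$.
\end{proof}

\begin{theorem}\label{thm:three}
For every $0<\varepsilon<1$ there is a $c>0$ such that, for all large $k$ and all $l\leq(1-\varepsilon)k^{2}/(2\log_{2}k)$, some deterministic protocol with three announcements solves at least a fraction $1-k^{-c}$ of the deals of RCP($k;l$).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono} it suffices to treat the largest such $l$. By Lemmas~\ref{lem:typical} and~\ref{lem:solved}, each deal is solved with probability at least $1-k^{-c}$, with $c$ independent of the deal. Some choice of the tables solves at least the expected fraction.
\end{proof}

\section{A Sharper Bound for Short Protocols}

Theorem~\ref{thm:any} requires $1/\rho$ to be at least about $n/k$, while the protocol above uses more than $n$ possibilities. We now show that, with few announcements, $1/\rho$ must be at least $n$ up to small factors. The proof runs backwards through the protocol. At the end, the hands in most solved deals lie inside a few small sets of cards. Condition (S) forces nearly the same to hold one announcement earlier. At the start it cannot hold.

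An \emph{$(L,q)$-list} is a family of at most $L$ sets, each with at most $q$ cards. Here $L\geq1$ and $q$ are real. The list \emph{covers} a hand if one of its sets contains that hand. Let $0<\theta<1$.

\begin{lemma}\label{lem:pool}
Let $X,Y$ be sets of hands and $E\subseteq X\times Y$. Suppose that for each $A\in X$ some $(L,q)$-list covers every $B$ with $(A,B)\in E$. Then a single $(L/\theta,q)$-list covers $B$ for all but at most $\theta|X||Y|$ pairs $(A,B)\in E$.
\end{lemma}

\begin{proof}
Assume $Y\neq\emptyset$. While some set in one of the given lists contains at least $\theta|Y|/L$ hands of $Y$ not yet covered, add it to the new list. This stops after at most $L/\theta$ steps. At that point the list of each $A$ covers at most $\theta|Y|$ hands of $Y$ that the new list misses.
\end{proof}

Let $D=\lceil8\ln n\rceil$. Call a solved deal $(A,B)$ \emph{local} if all its alternatives $(A',B')$ satisfy $|A\cap B'|\leq D$. For an alternative we have $A\cap B'=A\setminus A'=B'\setminus B$, so the definition is symmetric in the two players.

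The next lemma transfers a list from one player to the other. It shares each hand among the sets of the list by exponential weights, the smoothing device of the exponential mechanism \cite{mt}.

\begin{lemma}\label{lem:transfer}
Let $v$ be a sequence of announcements and let $E\subseteq X_{v}\times Y_{v}$ consist of local solved deals. Suppose that an $(L,q)$-list covers Bill's hand in every deal of $E$. Put
\[
q'=q+D(1+\ln(2L))/\theta.
\]
Then some $(L,q')$-list covers Anne's hand in all but at most $15\theta|X_{v}||Y_{v}|$ deals of $E$.
\end{lemma}

\begin{proof}
Assume $E\neq\emptyset$, and let $\mathcal{Q}$ be the given list. For $Q\in\mathcal{Q}$ and $B\in Y_{v}$ define
\[
\phi_{Q}(B)=\frac{e^{-|B\setminus Q|/D}}{\sum_{Q'\in\mathcal{Q}}e^{-|B\setminus Q'|/D}}.
\]
If $|B'\setminus B|\leq D$, each exponent changes by at most $1$ when $B$ is replaced by $B'$. Therefore
\begin{equation}\label{eq:smooth}
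\phi_{Q}(B)\leq e^{2}\phi_{Q}(B').
\end{equation}
Let $J=D\ln(2L)$. If $\mathcal{Q}$ covers $B$, the denominator is at least $1$, and so
\begin{equation}\label{eq:half}
\sum_{Q:\,|B\setminus Q|\leq J}\phi_{Q}(B)\geq1-Le^{-J/D}=\frac12.
\end{equation}

Let $\mu_{Q}=\sum_{B\in Y_{v}}\phi_{Q}(B)$, so that $\mu_{Q}>0$ and $\sum_{Q}\mu_{Q}=|Y_{v}|$. For a card $x\notin Q$, let $\mu_{Q}(x)$ be the same sum restricted to hands with $x\in B$ and $|B\setminus Q|\leq J+D$. Then $\sum_{x\notin Q}\mu_{Q}(x)\leq(J+D)\mu_{Q}$. Hence
\[
Q^{+}=Q\cup\{x\notin Q:\mu_{Q}(x)\geq\theta\mu_{Q}\}
\]
has at most $q'$ cards. The sets $Q^{+}$ form the new list.

Suppose that $A\in X_{v}$ is not covered by it. Fix $Q$ and a card $x\in A\setminus Q^{+}$. For each $(A,B)\in E$ with $|B\setminus Q|\leq J$, choose an alternative $(A',B')$ with $x\in B'$. By Lemma~\ref{lem:inj} the hands $B'$ are distinct and lie in $Y_{v}$. By locality $|B'\setminus B|\leq D$, so $|B'\setminus Q|\leq J+D$. Now \eqref{eq:smooth} gives
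\[
\sum_{\substack{B:\,(A,B)\in E\\|B\setminus Q|\leq J}}\phi_{Q}(B)\leq e^{2}\mu_{Q}(x)\leq e^{2}\theta\mu_{Q}.
\]
Sum over $Q$ and use \eqref{eq:half}. It follows that $A$ occurs in at most $2e^{2}\theta|Y_{v}|\leq15\theta|Y_{v}|$ deals of $E$.
\end{proof}

Both lemmas also hold with the players exchanged.

\begin{theorem}\label{thm:short}
For all $k,l,r\geq1$,
\[
f_{r}(k;l)\leq\frac{7000\,r^{3}\ln^{2}n}{n\rho}.
\]
In particular, if $\varepsilon>0$ is fixed, $r=k^{o(1)}$ and $l\geq(1+\varepsilon)k^{2}/(2\ln k)$, then $f_{r}(k;l)\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
If $k^{2}/n\geq\ln n$, the bound exceeds $1$ by \eqref{eq:rho}. If $k\leq7000r^{3}\ln^{2}n$, it follows from Theorem~\ref{thm:any}. So assume
\begin{equation}\label{eq:range}
k^{2}<n\ln n,\qquad k>7000\,r^{3}\ln^{2}n.
\end{equation}
Then $n>14000$, $k\leq n/4$ and $D\leq9\ln n$.

Two independent uniform hands share at least $D$ cards with probability at most
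\[
\binom{k}{D}\Bigl(\frac{k}{n}\Bigr)^{D}\leq\Bigl(\frac{ek^{2}}{nD}\Bigr)^{D}\leq\Bigl(\frac{e}{8}\Bigr)^{D}\leq\frac1n.
\]
For each solved deal that is not local, choose an alternative with $|A\cap B'|>D$. The map $(A,B)\mapsto(A,B')$ is injective by Lemma~\ref{lem:inj}. So there are at most $N^{2}/n$ such deals, and we discard them.

Take $\theta=216r^{2}\ln^{2}n/n$, which lies between $1/n$ and $1$, and put $g=n/(8r)$. For $L\leq\theta^{-(r+1)}$ we have
\[
\frac{D(1+\ln(2L))}{\theta}\leq\frac{9\ln n\cdot3r\ln n}{\theta}=g.
\]
We carry out stages $j=1,\dots,r+1$, discarding at most $16\theta N^{2}$ solved deals in each. After stage $j$, every sequence $v$ of $r+1-j$ announcements will have two $(\theta^{-j},k+jg)$-lists. One covers Anne's hand, and the other Bill's hand, in every remaining solved deal of $X_{v}\times Y_{v}$.

At the start of stage $1$, the sequence $v$ is a complete transcript. By (I), each $A\in X_{v}$ has a $(1,k)$-list covering its partners in the remaining solved deals of $X_{v}\times Y_{v}$. At the start of a later stage $j$, suppose that the announcement after $v$ is Anne's. The other case is symmetric. Each $A\in X_{v}$ determines that announcement, so by the previous stage $A$ has a $(\theta^{-(j-1)},k+(j-1)g)$-list covering its remaining partners.

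In either situation apply Lemma~\ref{lem:pool} to obtain one list for Bill's hands, and discard the exceptions. Then apply Lemma~\ref{lem:transfer} to obtain one for Anne's hands, and again discard the exceptions. Both are $(\theta^{-j},k+jg)$-lists. At most $16\theta|X_{v}||Y_{v}|$ deals are lost, and these bounds sum to $16\theta N^{2}$ over all $v$ of the given length. This completes the stage.

After stage $r+1$ the sequence $v$ is empty. Anne's hands in all remaining solved deals are covered by at most $n^{r+1}$ sets, each of size at most $k+(r+1)g\leq n/2$. Such a set contains at most $2^{-k}N$ hands, and $n^{r+1}2^{-k}\leq1/n$ by \eqref{eq:range}. So at most $N^{2}/n$ solved deals remain. The total number of solved deals is therefore at most
\[
\frac{2N^{2}}{n}+16(r+1)\theta N^{2}\leq\frac{7000\,r^{3}\ln^{2}n}{n}\,N^{2}.
\]
Dividing by $\rho N^{2}$ gives the bound.

For the last statement, Lemma~\ref{lem:mono} lets us take $l=\lceil(1+\varepsilon)k^{2}/(2\ln k)\rceil$. Then $n=k^{2-o(1)}$, and $1/\rho\leq k^{2/(1+\varepsilon)}$ by \eqref{eq:rho}. The bound is at most $k^{-2\varepsilon/(1+\varepsilon)+o(1)}$.
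\end{proof}

\section{Conclusion}

For deterministic protocols that may fail on a vanishing fraction of the deals, the threshold for Cath's hand in RCP($k;l$) is asymptotic to $k$ with two announcements. With three or more it has order $k^{2}/\ln k$. For $3\leq r\leq k^{o(1)}$ announcements it lies asymptotically between $k^{2}/(2\log_{2}k)$ and $k^{2}/(2\ln k)$.

We have not determined the constant. Our protocol obtains about $k^{2}/n$ secret bits from the shared pairs, while the mutual information between the two hands is $\log_{2}(1/\rho)\sim k^{2}/(n\ln2)$ bits. The remaining factor is the ratio of these two numbers. A similar gap is the subject of a conjecture of Abin and Gohari \cite{ag} on key agreement against an adversary who sees the exclusive or of the players' bits, though we prove no reduction between the problems. It also remains to decide whether the bound $k^{2}/(2\ln k)$ holds for protocols of every length, and whether the random tables can be replaced by an efficient construction.

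\end{document}
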